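# The Limits of Input Design: Fairness with More than Two Actions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A designer who cares about fairness across two groups garbles an algorithm's inputs. An agent then chooses the algorithm to minimize a weighted sum of the group errors. Liang, Lu, and Mu (2022) show that, with two actions and access to group identity, the designer always leaves the disadvantaged group its minimal error. They leave the case of more actions open. We determine exactly how much of this guarantee survives. With $k$ actions and access to group identity, the disadvantaged group keeps at least the fraction

$$\frac{1}{1+\alpha+\cdots+\alpha^{k-2}}$$

of the reduction from its maximal to its minimal feasible error, where $\alpha\in(0,1)$ is its weight in the agent's objective. This fraction is best possible for every $k$ and $\alpha$. We also show that: (1) with three or more actions, a designer who can use group identity may strictly prefer to ban a perfectly informative test; (2) when inputs need not reveal group identity, three actions generate every pair of unconstrained and input-design frontiers that satisfies the elementary necessary conditions.

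## 1 Introduction

In 2021, the University of California announced that it would no longer consider SAT and ACT scores in admissions. Liang, Lu, and Mu (2022), henceforth LLM, give a general argument against bans of this kind. They study a designer who can garble the inputs to an algorithm but cannot choose the algorithm itself. When the garbling may depend on group identity, every designer in their broad class gives the disadvantaged group its minimal feasible error. Any test that lowers this error is therefore worth using.

This argument assumes two actions, but many decisions have more. A physician picks one of several treatments, and a court can release, supervise, or detain. LLM observe that their results on direct control of the algorithm extend to any finite action set, and they leave the extension for input design open. With more actions, can regulating inputs for fairness harm the disadvantaged group? If so, by how much?

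The following example shows that it can. Two groups, red and blue, are equally large, and the agent minimizes average loss. There are two specialized treatments and one generic treatment. Blue patients have one of two equally likely conditions, which a test identifies perfectly. The losses are:

| | Treatment 1 | Treatment 2 | Generic |
|---|---|---|---|
| Red | 0 | 0 | 1 |
| Blue, condition 1 | 0.04 | 1 | 0.26 |
| Blue, condition 2 | 1 | 0.04 | 0.26 |

Full disclosure gives red and blue errors $(0,\,0.04)$. A designer who controlled the algorithm could equalize errors at $(0.04,\,0.04)$ by giving a few red patients the generic treatment.

A designer who controls only inputs must instead persuade the agent to do this. She can do so only by pooling these red patients with blue patients whose conditions are concealed. The only implementable pair of equal errors is $(0.26,\,0.26)$, and reaching it requires a complete ban on the test. Information about the disadvantaged group is withheld in order to influence how the other group is treated.

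Our main result (Theorem 1) gives the exact worst case of this effect. Suppose the inputs reveal group identity, there are $k$ actions, and the agent puts weight $\alpha$ on the disadvantaged group. Measure that group's error on a scale where its minimal feasible error is 0 and its maximal feasible error is 1. Along the input-design frontier, its error is at most

$$1-\frac{1}{1+\alpha+\cdots+\alpha^{k-2}},$$

and no smaller bound is valid. With equal weights, the bound is $0$ for two actions, $1/3$ for three, and $3/7$ for four, and it increases to $1/2$. We also find the exact worst case for designers who trade off fairness and accuracy linearly.

We next apply this bound to bans (Theorem 2). When group identity is available, a covariate that lowers the strictly disadvantaged group's minimal error by more than the bound should never be excluded. A generalization of the example shows that this threshold is tight in the limit of many actions, and also as $\alpha\to1$.

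Finally, we drop the assumption that inputs reveal group identity. With two actions, LLM show that input design recovers every point of the unconstrained frontier that the agent weakly prefers to having no information. With three actions, we characterize all pairs of frontiers that can arise (Theorem 3). The input-design frontier can be a single point even when the agent weakly prefers the entire unconstrained frontier to having no information.

### 1.1 Related Literature

The model is that of LLM, and result numbers refer to their February 2022 version. The question we study is posed in their Section 6. The 2024 revision, subsequently published as Liang, Lu, Mu, and Okumura (2026), also takes the decision to be binary. Liu and Molinari (2024) and Liu, Molinari, and Velez (2026) develop inference for the frontier. Zhang et al. (2026) study optimal fair classifiers with many classes when the classifier is chosen directly. The harm we study is absent from LLM's model under direct control, for any number of actions.

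Our work also belongs to the literature on information design (Kamenica and Gentzkow, 2011; Bergemann and Morris, 2019). Closest is Doval and Smolin (2024), who characterize the welfare profiles that information can induce in a given problem and recover their Pareto frontier through persuasion problems. We use a similar reduction to linear objectives. Our objectives weight one group negatively, and we seek a bound that holds across all problems. Yachbes and Tardos (2026) prove worst-case bounds on the receiver's utility in a different persuasion model.

Two of our techniques have precedents. Following an upper envelope one action at a time, and matching the resulting bound with geometrically growing costs, resembles the analysis of linear contracts by Dütting, Roughgarden, and Talgam-Cohen (2019). The construction in Theorem 3 uses the coupling theorem of Strassen (1965).

## 2 Framework

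### 2.1 Setup and Notation

Each individual has a covariate $X$, a type $Y$, and a group $G\in\{r,b\}$. All three take finitely many values, and both groups have positive probability. There are $k\ge2$ actions, $\mathcal A=\{1,\dots,k\}$, and a real-valued loss $\ell(a,y)$.

An *algorithm* $f$ chooses action $a$ with probability $f(a\mid x)$ at covariate $x$. The *error* $e_g$ is the expected loss conditional on $G=g$. The *feasible set* $\mathcal E(X)$ consists of the pairs $e=(e_r,e_b)$ generated by algorithms.

The designer chooses a garbling $T$ of $X$ with finitely many realizations, which we call signals. The agent then chooses an algorithm based on $T$ to minimize

$$m(e)=\alpha_re_r+\alpha_be_b,\qquad \alpha_b=\alpha\in(0,1),\quad \alpha_r=1-\alpha .$$

The set $\mathcal E^*(X)$ consists of the pairs generated by some garbling and some optimal response. Thus, as in LLM, the designer may select among the agent's best responses.

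By the revelation principle, it suffices to consider garblings that recommend actions the agent is willing to follow. These obedience constraints are linear, so $\mathcal E^*(X)$, like $\mathcal E(X)$, is a compact convex polygon. Let $H=\{e:m(e)\le e_0\}$, where $e_0$ is the agent's loss from the best constant action.

### 2.2 Fairness-Accuracy Preferences

Write $d(e)=e_b-e_r$. A pair $e$ *dominates* $e'\neq e$ if $e_r\le e_r'$, $e_b\le e_b'$, and $|d(e)|\le|d(e')|$. The frontiers $\mathcal P(X)$ and $\mathcal P^*(X)$ are the undominated points of $\mathcal E(X)$ and $\mathcal E^*(X)$, respectively.

We use two kinds of designer from LLM. The *Egalitarian* designer minimizes $|d(e)|$ and breaks ties by average error. A *simple* designer minimizes

$$\gamma_re_r+\gamma_be_b+\gamma_f|d(e)|,\qquad \gamma_r,\gamma_b>0,\quad\gamma_f\ge0 .$$

**Definition 1.** The *fairness index* of a simple designer is $\lambda=(\gamma_f-\gamma_r)/(\gamma_f+\gamma_b)$. The Egalitarian designer has index $\lambda=1$.

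A designer's loss is bounded below by a positive multiple of $e_b-\lambda e_r$, with equality when $e_r\le e_b$. This gives:

**Observation 1.** *Suppose $e$ is the unique minimizer of $e_b-\lambda e_r$ over $\mathcal E^*(X)$ for some $\lambda\in(0,1]$, and $e_r\le e_b$. Then $e$ is the unique optimum of every designer with index $\lambda$, and so $e\in\mathcal P^*(X)$.*

## 3 Group Identity as an Input

Say that $X$ *reveals* $G$ if $G$ is a function of $X$. Let $\underline e_g$ and $\overline e_g$ be the minimal and maximal values of $e_g$ on $\mathcal E(X)$. Group $b$ is *disadvantaged* if $\underline e_r\le\underline e_b$, and *strictly* so if the inequality is strict.

When $X$ reveals $G$, full disclosure implements $L=(\underline e_r,\underline e_b)$. A designer moves away from $L$ only to narrow the gap between the groups. We ask how much of the cost can fall on group $b$.

### 3.1 The Worst Case for the Disadvantaged Group

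For $q\in[0,1)$, define

$$c_k(q)=1+q+\cdots+q^{k-2},\qquad \eta_k(q)=1-\frac1{c_k(q)} .$$

**Theorem 1.** *Fix $k\ge 2$ and $\alpha\in(0,1)$.*

*(a) Suppose $X$ reveals $G$ and group $b$ is disadvantaged. Then every $e\in\mathcal P^*(X)$ satisfies*

$$e_b-\underline e_b\le\eta_k(\alpha)\,(\overline e_b-\underline e_b).$$

*(b) Let $k\ge3$ and $\eta<\eta_k(\alpha)$. There is a problem with $X=G$, the loss $\ell(a,y)=\mathbb 1(a\ne y)$, and group $b$ strictly disadvantaged, in which the Egalitarian designer's unique optimum satisfies*

$$e_b-\underline e_b>\eta\,(\overline e_b-\underline e_b).$$

Since $\eta_2=0$, part (a) contains LLM's guarantee. Since $\eta_k(\alpha)<\alpha$, it also gives a guarantee that is independent of the number of actions. When the agent weights groups by their population shares, a small minority can lose only a small fraction of its feasible range, while a disadvantaged majority can lose most of it.

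The same formula, with a smaller argument, applies to designers who care less about fairness.

**Proposition 1.** *Suppose $X$ reveals $G$ and group $b$ is disadvantaged. Every optimum of a simple designer with index $\lambda\in(0,1)$ satisfies*

$$e_b-\underline e_b\le\eta_k(q_\lambda)\,(\overline e_b-\underline e_b),\qquad q_\lambda=\frac{\lambda\alpha}{1-\alpha+\lambda\alpha}.$$

*For each such designer and all $k$ and $\alpha$, the constant is best possible.*

A simple designer with $\lambda\le0$ has a loss that is nondecreasing in both errors, so full disclosure is optimal for her. For every other simple designer, there is a three-action problem in which she strictly harms the disadvantaged group.

### 3.2 The Source of the Geometric Sum

The designer raises group $r$'s error by pooling its members with members of group $b$. The more strongly an action is favored for the $b$ members of a pool, the more $r$ members can be added before the agent switches away from it. The designer therefore values an action both for its benefit to group $b$ and for its margin over the agent's alternative.

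In the worst case, the actions form a ladder. Each rung is a little better for group $b$ and much worse for group $r$. Let $u_a$ be the benefit of rung $a$ to group $b$, with $u_1=0$ and $u_2=1$. The Egalitarian designer's value from rung $a\ge 2$ is approximately

$$u_a+\frac{\alpha}{1-\alpha}(u_a-u_{a-1}).$$

She is content with rung 2 as long as $u_a\le1+\alpha u_{a-1}$ at every higher rung. Iterating allows $u_k$ to be as large as $c_k(\alpha)$.

The main work is to show that nothing worse can happen when the members of a pool rank the actions differently. Lemma A.2 does this by replacing each member's benefits with a concave envelope and studying the sum of these envelopes.

## 4 Excluding a Covariate

Following LLM, say that excluding $X'$ over $X$ *uniformly worsens the frontier* if every point of $\mathcal P^*(X)$ is dominated by a point of $\mathcal P^*(X,X')$.

### 4.1 Excluding Group Identity

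A covariate is *strictly group-balanced* if each group has the strictly lower error at the feasible point that is best for it. LLM note after their Proposition 2 that, with two actions, this condition alone ensures that excluding $G$ uniformly worsens the frontier. The ladder shows that this implication does not extend.

**Corollary 1.** *Fix $k\ge3$, $\alpha\in(0,1)$, and a designer with index $\lambda\in(0,1]$. There is a problem with a strictly group-balanced covariate $X$ in which each of her optimal garblings of $(X,G)$ is independent of $G$.*

In this problem, group $b$'s best point lies outside $H$. The corollary thus concerns LLM's sufficient condition, rather than their equivalence under the added assumption that both groups' best points lie in $H$.

### 4.2 Excluding a Covariate When Group Identity is Known

Let $\underline e_b'$ and $\overline e_b'$ be group $b$'s extreme errors given $(X,X')$.

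**Definition 2.** The *relevance* of $X'$ over $X$ for group $b$ is

$$\rho=\frac{\underline e_b-\underline e_b'}{\overline e_b'-\underline e_b'},$$

with $\rho=0$ if the denominator vanishes.

Suppose $X$ reveals $G$ and group $b$ is strictly disadvantaged. With two actions, LLM's Proposition 3 shows that any positive relevance rules out a ban. With more actions, the relevance must clear a threshold.

**Theorem 2.** *Fix $k\ge2$ and $\alpha\in(0,1)$.*

*(a) Suppose $X$ reveals $G$ and group $b$ is strictly disadvantaged given $X$. If $\rho>\eta_k(\alpha)$, then excluding $X'$ over $X$ uniformly worsens the frontier.*

*(b) Let $k\ge3$, and fix a designer with index $\lambda\in(0,1]$. There is a problem with losses in $[0,1]$, $X=G$, $X'=Y$, group $b$ strictly disadvantaged, and $\rho>0$, in which each of her optimal garblings is independent of $X'$ conditional on $G$. For the Egalitarian designer, both $\rho$ and $\underline e_b-\underline e_b'$ can be arbitrarily close to $\alpha\frac{k-2}{k-1}$.*

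The smallest valid threshold in part (a) therefore lies between $\alpha\frac{k-2}{k-1}$ and $\eta_k(\alpha)$. Both tend to $\alpha$ as $k\to\infty$, and both tend to $\frac{k-2}{k-1}$ as $\alpha\to1$. In particular, the smallest threshold that is valid for all finite action sets is exactly $\alpha$.

The banned test in part (b) reveals every individual's type without error. Improving the quality of a test is thus not enough to restore LLM's conclusion.

## 5 General Inputs

We now allow covariates that do not reveal $G$. For two actions, LLM's Lemma 1 states that

$$\mathcal E^*(X)=\mathcal E(X)\cap H\quad\text{and}\quad\mathcal P^*(X)=\mathcal P(X)\cap H. \tag{1}$$

Input design is then without loss whenever $\mathcal P(X)\subseteq H$.

**Definition 3.** The *cost curve* of a compact convex polygon $E$ is the function

$$z\mapsto\min\{m(e):e\in E,\ d(e)=z\}.$$

It is convex and piecewise linear on a compact interval, and equals $+\infty$ elsewhere. We call any such function a cost curve.

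The cost curve of $E$ determines its frontier, since each point of $E$ above the curve is dominated by the point on the curve with the same gap.

Let $\varphi$ and $\psi$ be the cost curves of $\mathcal E(X)$ and $\mathcal E^*(X)$. Then $\varphi\le\psi$, because $\mathcal E^*(X)\subseteq\mathcal E(X)$. The two curves also have the same minimum value and the same minimizers, because full disclosure implements every point that is optimal for the agent. With three actions, there are no further restrictions.

**Theorem 3.** *Fix $\alpha\in(0,1)$. Let $\varphi\le\psi$ be cost curves with the same minimum value and the same minimizers. There is a three-action problem in which $\mathcal E(X)$ has cost curve $\varphi$, $\mathcal E^*(X)$ has cost curve $\psi$, and $\mathcal P(X)\subseteq H$.*

For example, let $\varphi$ be any cost curve with a unique minimizer, and let $\psi$ be finite only at that point. Then LLM's condition for input design to be without loss holds, yet no designer can improve on full disclosure.

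## 6 Extensions

**Group-dependent losses.** The upper bounds continue to hold when $\ell$ depends on $G$, since $G$ can be included in the type.

**Thresholds for bans.** Theorem 1 is exact for every $k$ and $\alpha$, while Theorem 2 is exact only in the limits described above. With three actions and equal weights, the threshold for bans lies between $1/4$ and $1/3$. We leave its value open.

**Absolute losses.** The examples in Theorem 1(b) are extremal relative to the range $\overline e_b-\underline e_b$, which is small in those examples. For losses in $[0,1]$, Theorems 1(a) and 2(b) place the worst absolute value of $e_b-\underline e_b$ between $\alpha\frac{k-2}{k-1}$ and $\eta_k(\alpha)$. Its exact value for fixed $k\ge 3$ also remains open.

## A Proofs for Results in Main Text

Throughout, for $\lambda\in(0,1]$ we write

$$\kappa=\frac{\lambda\alpha_b}{\alpha_r},\qquad q=\frac{\kappa}{1+\kappa}=q_\lambda\le\alpha .$$

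Then $1+\kappa=1/(1-q)$ and $1+1/\kappa=1/q$.

### A.1 Reduction to Linear Objectives

**Lemma A.1.** *Suppose $X$ reveals $G$ and group $b$ is disadvantaged. Every $e\in\mathcal P^*(X)$ satisfies $d(e)\ge0$ and minimizes $e_b-\lambda e_r$ over $\mathcal E^*(X)$ for some $\lambda\in[0,1]$.*

*Proof.* If $e=L$, take $\lambda=0$. Otherwise $L\le e$ coordinatewise and $L\ne e$. If $d(e)<0$, the segment from $e$ to $L$ contains a point with $d=0$, and this point dominates $e$. So $d(e)\ge0$. Since $L$ does not dominate $e$, we have $d(L)>d(e)$.

Suppose some $e'\in\mathcal E^*(X)$ has $e_b'<e_b$ and $d(e')<d(e)$. Then a proper mixture of $e'$ and $L$ has gap $d(e)$ and a group $b$ error below $e_b$. It dominates $e$, a contradiction. Hence the convex set

$$\{(e_b'-e_b,\ d(e')-d(e)):e'\in\mathcal E^*(X)\}$$

does not meet the open negative orthant. By separation, $e$ minimizes $(1-\lambda)e_b+\lambda d(e)=e_b-\lambda e_r$ for some $\lambda\in[0,1]$. □

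### A.2 A Bound for a Single Pool

Fix $\kappa>0$, vectors $u^1,\dots,u^n\in\mathbb R_+^k$ with $n\ge1$, and $v\in\mathbb R^k$. Set $u^0=0$. In our application, $u^i$ lists the benefits of the actions to one kind of $b$ member of a pool, and $v$ lists the losses to its $r$ members.

A *split* consists of numbers $t_0,\dots,t_n\ge0$ that sum to one, and lotteries $\pi^0,\dots,\pi^n\in\Delta(\mathcal A)$ such that $\pi^i$ is supported on $\arg\max_a(u^i_a-t_iv_a)$. Its *value* is

$$\sum_{i=0}^n\pi^i\cdot(u^i+\kappa t_iv).$$

**Lemma A.2.** *Let $a^*$ maximize $\sum_iu^i_a-v_a$, and let $C=\sum_iu^i_{a^*}$. If no split has value above $C+\kappa v_{a^*}$, then*

$$\sum_i\max_au^i_a\le c_k(q)\,C,\qquad\text{where } q=\frac{\kappa}{1+\kappa}.$$

*Proof.* Adding a constant to all coordinates of $v$ preserves the hypotheses, so we may assume $v_{a^*}=C$. The choice of $a^*$ then gives

$$0\le\sum_iu^i_a\le v_a\quad\text{for every }a. \tag{A.1}$$

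Every split has value at most $V:=(1+\kappa)C$.

*Step 1: Envelopes.* Let $z_1<\dots<z_N$ be the distinct coordinates of $v$, so that $z_1\ge0$. For $i\ge 1$ and $z\ge z_1$, define

$$h_i(z)=\max\{\pi\cdot u^i:\pi\in\Delta(\mathcal A),\ \pi\cdot v\le z\},\qquad h=\sum_{i=1}^n h_i .$$

Each $h_i$ is concave and nondecreasing. It is affine on each interval $[z_l,z_{l+1}]$ and equals $\max_au^i_a$ on $[z_N,\infty)$. Put $D_l=V-h(z_l)$. Since $(1-q^{k-1})V=c_k(q)C$, it suffices to prove that $D_N\ge q^{k-1}V$.

Let $t\ge0$ be a supergradient of $h_i$ at $z$, and let $\pi$ attain $h_i(z)$. For every action $a$,

$$u^i_a-tv_a\le h_i(v_a)-tv_a\le h_i(z)-tz .$$

The $\pi$-average of the left side is $h_i(z)-t\,\pi\cdot v$, which is at least $h_i(z)-tz$. It follows that $t\,\pi\cdot v=tz$, and that

$$u^i_a-tv_a=\max_{a'}\,(u^i_{a'}-tv_{a'})=h_i(z)-tz\quad\text{for all }a\in\operatorname{supp}\pi . \tag{A.2}$$

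Now take supergradients $t_1,\dots,t_n\ge 0$ of $h_1,\dots,h_n$ at a common point $z$, with sum $s\le1$. Let $\pi^i$ attain $h_i(z)$. Put $t_0=1-s$, and let $\pi^0$ select an action with $v_a=z_1$. By (A.2) this is a split. Bounding its value by $V$ gives

$$h(z)+\kappa\big(z_1+s(z-z_1)\big)\le V. \tag{A.3}$$

*Step 2: A recursion.* Let $s_l$ be the slope of $h$ on $[z_l,z_{l+1}]$, with $s_N=0$. Let $p$ be the least index with $s_p\le1$.

At $z_p$ we can choose supergradients that sum to exactly one. If $p>1$, this is because $s_p\le1<s_{p-1}$. If $p=1$, it is because every number above the right slope is a supergradient at the left endpoint. So (A.3) gives

$$D_p\ge\kappa z_p . \tag{A.4}$$

If $p=N$, then $z_N\ge v_{a^*}=C$ gives $D_N\ge\kappa C=qV\ge q^{k-1}V$, and we are done. Assume from now on that $p<N$.

For $p\le l<N$, put $w_l=z_1+s_l(z_{l+1}-z_1)$. Apply (A.3) at $z_{l+1}$, using the slopes of the $h_i$ on $[z_l,z_{l+1}]$. Their sum is $s_l\le 1$, so

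$$D_{l+1}\ge\kappa w_l\ge 0 . \tag{A.5}$$

Since $0\le z_1\le z_l$, we have $w_l\ge s_l(z_{l+1}-z_l)=D_l-D_{l+1}$. Therefore

$$D_{l+1}\ge qD_l\qquad(p\le l<N). \tag{A.6}$$

*Step 3: Starting the recursion.* Let $J=\{a:v_a\le z_p\}$ and $j=|J|$. We claim that $D_{p+1}\ge q^jV$.

Let $t_i$ be the slope of $h_i$ on $[z_p,z_{p+1}]$. A lottery attaining $h_i(z_p)$ has some action $a(i)\in J$ in its support. By (A.2) and $u^i\ge0$,

$$h_i(z_{p+1})=u^i_{a(i)}+t_i\,(z_{p+1}-v_{a(i)})\le\sum_{a\in J}u^i_a+t_i\,(z_{p+1}-z_1).$$

Sum over $i$ and use (A.1). One action in $J$ has $v_a=z_1$ and the others have $v_a\le z_p$, so

$$h(z_{p+1})\le\sum_{a\in J}v_a+s_p(z_{p+1}-z_1)\le(j-1)z_p+w_p .$$

By (A.5), $w_p\le D_{p+1}/\kappa$. By (A.4) and (A.6), $z_p\le D_{p+1}/(q\kappa)$. Hence

$$
\begin{aligned}
V=D_{p+1}+h(z_{p+1})
&\le D_{p+1}\Big(1+\frac1\kappa+\frac{j-1}{q\kappa}\Big)
=\frac{D_{p+1}}{q}\Big(1+\frac{j-1}{\kappa}\Big)\\
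&\le\frac{D_{p+1}}{q}\Big(1+\frac1\kappa\Big)^{j-1}
=\frac{D_{p+1}}{q^{j}},
\end{aligned}
$$

where the last inequality is Bernoulli's. This proves the claim.

Only $k-j$ actions have $v_a>z_p$, so $N-p\le k-j$. Iterating (A.6) yields

$$D_N\ge q^{N-p-1}D_{p+1}\ge q^{N-p-1+j}V\ge q^{k-1}V. \qquad\square$$

### A.3 Upper Bounds in Theorem 1 and Proposition 1

**Lemma A.3.** *Suppose $X$ reveals $G$, and let $e$ minimize $e_b-\lambda e_r$ over $\mathcal E^*(X)$, where $\lambda\in[0,1]$. Then*

$$e_b-\underline e_b\le\eta_k(q_\lambda)(\overline e_b-\underline e_b).$$

*Proof.* If $\lambda=0$, then $e_b=\underline e_b$ because $L\in\mathcal E^*(X)$. So let $\lambda>0$, and let $f$ be an obedient recommendation rule that implements $e$. Write $\ell(a\mid x)=\mathbb E[\ell(a,Y)\mid X=x]$. Let $x_1,\dots,x_n$ be the covariate values that occur in group $b$.

Fix an action $a^*$, and consider the pool of individuals who are recommended $a^*$. Define

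$$u^i_a=\alpha_b\,\mathbb P(x_i\mid b)\,f(a^*\mid x_i)\Big(\max_{a'}\ell(a'\mid x_i)-\ell(a\mid x_i)\Big),$$

$$v_a=\alpha_r\sum_x\mathbb P(x\mid r)\,f(a^*\mid x)\,\ell(a\mid x).$$

Obedience says that $a^*$ maximizes $\sum_iu^i_a-v_a$. The pool contributes $C+\kappa v_{a^*}$ to the quantity $\alpha_b(\overline e_b-e_b+\lambda e_r)$, which $e$ maximizes over $\mathcal E^*(X)$.

Given any split, replace the signal $a^*$ by new signals indexed by $0,\dots,n$. A $b$ member of the pool with covariate $x_i$ receives signal $i$. An $r$ member receives signal $i$ with probability $t_i$. This is a garbling of $X$, since $X$ reveals $G$.

At the new signal $i$, the agent maximizes $u^i_a-t_iv_a$, so $\pi^i$ is a best response. The other pools are unaffected, and this pool's contribution becomes the value of the split. By optimality of $e$, the hypothesis of Lemma A.2 holds.

Summing the conclusion of that lemma over $a^*$ gives

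$$\alpha_b(\overline e_b-\underline e_b)\le c_k(q_\lambda)\,\alpha_b(\overline e_b-e_b),$$

which rearranges to the claim. □

Theorem 1(a) follows from Lemmas A.1 and A.3, since $q_\lambda\le\alpha$ and $\eta_k$ is nondecreasing.

For Proposition 1, let $e$ be optimal for the simple designer. Then $e\in\mathcal P^*(X)$, so $d(e)\ge0$. Thus $e$ minimizes $(1-\lambda)e_b+\lambda d(e)$ among implementable points with $d\ge0$. Let $e^\circ$ minimize the same function over all of $\mathcal E^*(X)$.

If $d(e^\circ)\ge0$, then $e$ is also a global minimizer, and Lemma A.3 applies to it. Otherwise, the segment from $L$ to $e^\circ$ contains a point $e'$ with $d(e')=0$ and $e_b'\le e_b^\circ$. Then

$$(1-\lambda)e_b+\lambda d(e)\le(1-\lambda)e_b',$$

so $e_b\le e_b^\circ$. The bound follows by applying Lemma A.3 to $e^\circ$. □

### A.4 Lower Bounds in Theorem 1 and Proposition 1, and Proof of Corollary 1

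For $k=2$ the constant is zero and there is nothing to prove. Fix $k\ge3$, $\lambda\in(0,1]$, and $M\ge2$. Put $\sigma=q(1-1/M)$, and define

$$u_1=v_1=0,\qquad u_a=1+\sigma+\cdots+\sigma^{a-2},\quad v_a=M^{a-2}\quad(2\le a\le k).$$

Let $\bar u$ and $\bar v$ be the averages of the coordinates of $u$ and $v$. Take $X=G$, $Y\in\mathcal A$, and $\ell(a,y)=\mathbb 1(a\ne y)$. Set

$$\mathbb P(Y=a\mid b)=\frac1k+\frac{\delta(u_a-\bar u)}{\alpha_b},\qquad
\mathbb P(Y=a\mid r)=\frac1k-\frac{\delta(v_a-\bar v)}{\alpha_r},$$

where $\delta>0$ is small enough that these probabilities are positive.

Consider a signal sent with probability $s$ in group $b$ and probability $t$ in group $r$, where $s+t>0$. The agent chooses $a$ to maximize $su_a-tv_a$. Minimizing $e_b-\lambda e_r$ amounts to maximizing the sum over signals of $su_a+\kappa tv_a$, averaged over the agent's response. We claim that every best response $a$ satisfies

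$$su_a+\kappa tv_a\le(1+\kappa)s, \tag{A.7}$$

and that when $s>0$, equality requires $a=2$ and $t=s$.

- If $a=1$, the left side is zero.
- If $a=2$, comparison with action 1 gives $t\le s$, and the left side is $s+\kappa t$.
- If $a\ge3$, comparison with action $a-1$ gives $tv_a(1-1/M)\le s\sigma^{a-2}$. Thus $tv_a\le sq\sigma^{a-3}\le sq^{a-2}$. The left side is then at most $s(1+q+\dots+q^{a-2}+\kappa q^{a-2})=(1+\kappa)s$. The inequality is strict if $s>0$, because $\sigma<q$.

Summing (A.7) bounds the objective by $1+\kappa$. With no information, $s=t=1$, and action 2 is a best response because $u_a\le v_a$ for all $a$, with equality at $a=2$. This attains the bound.

Conversely, attaining the bound requires $t=s$ and action 2 at every signal with $s>0$. These signals then exhaust both groups. So the minimizer $e$ of $e_b-\lambda e_r$ is unique, it gives everyone action 2, and every garbling that implements it is independent of $G$.

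As $M\to\infty$, the vector $u$ stays bounded, while $\bar v\to\infty$ and $v_k-\bar v\to\infty$. For large $M$, group $r$'s error under action 1 or 2 is therefore below group $b$'s error under any action. Its error under action $k$ is above group $b$'s. In particular, group $b$ is strictly disadvantaged and $e_r<e_b$.

By Observation 1, $e$ is the unique optimum of every designer with index $\lambda$. Moreover,

$$\frac{e_b-\underline e_b}{\overline e_b-\underline e_b}=\frac{u_k-u_2}{u_k-u_1}=\eta_k(\sigma)\ \longrightarrow\ \eta_k(q_\lambda)\qquad\text{as }M\to\infty .$$

This proves sharpness in Proposition 1. Taking $\lambda=1$ proves Theorem 1(b).

For Corollary 1, use the same population with a constant covariate $X$. The best action for group $r$ is 1, where $e_r<e_b$. The best action for group $b$ is $k$, where $e_b<e_r$. So $X$ is strictly group-balanced, and we have just shown that every optimal garbling of $(X,G)$ is independent of $G$. □

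### A.5 Proof of Theorem 2

*Part (a).* In a compact set, every dominated point is dominated by an undominated point: minimize $e_r+e_b$ among the points that dominate or equal it. Since $\mathcal E^*(X)\subseteq\mathcal E^*(X,X')$, it therefore suffices to show that the two frontiers are disjoint. (This reduction is LLM's Lemma A.2.)

Suppose $e$ lies on both frontiers. Then $e_b\ge\underline e_b$, so

$$e_b-\underline e_b'>\eta_k(\alpha)(\overline e_b'-\underline e_b').$$

By Theorem 1(a), group $b$ cannot be disadvantaged given $(X,X')$. Thus the full-disclosure point $L'$ for $(X,X')$ has $d(L')<0$, whereas $d(L)>0$.

Lemma A.1 applied to $X$ gives $d(e)\ge0$. Applied to $(X,X')$ with the groups exchanged, it gives $d(e)\le0$. So $d(e)=0$.

Some proper mixture of $L$ and $L'$ also has $d=0$. Since $\underline e_b'<\underline e_b$, its group $b$ error is strictly below $\underline e_b\le e_b$. This mixture belongs to $\mathcal E^*(X,X')$ and dominates $e$, a contradiction.

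*Part (b).* Let $n=k-1\ge 2$. For $\varepsilon\in(0,1)$, put

$$\theta=\alpha\Big(1-\frac{1-\varepsilon}{n}\Big).$$

The ratio $\varepsilon/\theta$ is continuous in $\varepsilon$, with limits $0$ and $1/\alpha>1$ at the endpoints. So we can choose $\varepsilon$ with $(1-\lambda)\theta<\varepsilon<\theta$.

Let $Y=0$ in group $r$, and let $Y$ be uniform on $\{1,\dots,n\}$ in group $b$. The losses are:

| | $a\le n$ | $a=k$ |
|---|---|---|
| $y=0$ | $0$ | $1$ |
| $y\ge1$ | $\varepsilon$ if $a=y$, and $1$ otherwise | $\theta$ |

Then $\underline e_r=0$, $\underline e_b=\theta$, $\underline e_b'=\varepsilon$, and $\overline e_b'=1$. Hence $\rho=(\theta-\varepsilon)/(1-\varepsilon)>0$.

For a signal $\tau$, let $t=\mathbb P(T=\tau\mid r)$, $s_y=\mathbb P(T=\tau,Y=y\mid b)$, and $s=\sum_ys_y$. An action $a\le n$ at this signal contributes at least $\varepsilon s$ to $e_b-\lambda e_r$. This exceeds $(1-\lambda)\theta s$ whenever $s>0$.

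If instead action $k$ is a best response, then

$$\alpha_rt+\alpha\theta s\le\alpha\Big(s-(1-\varepsilon)\max_ys_y\Big)\le\theta s .$$

Thus $t\le\theta s$, and equality requires $s_1=\dots=s_n$. Action $k$ therefore contributes $\theta s-\lambda t\ge(1-\lambda)\theta s$.

Summing over signals gives $e_b-\lambda e_r\ge(1-\lambda)\theta$. Equality requires every signal with $s>0$ to induce action $k$, with $t=\theta s$ and $s_1=\dots=s_n$. Signals with $s=0$ induce an action $a\le n$. Equality thus forces $e=(\theta,\theta)$, and forces $T$ to be independent of $Y$ conditional on $G$.

Equality is attained by pooling all of group $b$ with a fraction $\theta$ of group $r$, and identifying the rest of group $r$. All actions give the agent the same loss in the pool, so action $k$ is a best response there. By Observation 1, $(\theta,\theta)$ is the designer's unique optimum.

When $\lambda=1$, we may let $\varepsilon\to0$. Both $\rho$ and $\theta-\varepsilon$ then tend to $\alpha(n-1)/n$. The example in the introduction is the case $k=3$, $\alpha=1/2$, $\varepsilon=0.04$. □

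### A.6 Proof of Theorem 3

We use $(d,m)$ as linear coordinates for error pairs.

*Step 1: Specifying a problem.* Suppose we are given, for each $x$ in a finite set of size $N$, a triple of vectors $(p^x_1,p^x_2,p^x_3)$. Let $X$ be uniform on this set and independent of $G$, and let $Y=(X,G)$. Let $\ell(a,(x,g))$ be $N$ times the $e_g$ coordinate of $p^x_a$. Then taking action $a$ at $x$ contributes exactly $p^x_a$ to the error pair, so

$$\mathcal E(X)=\sum_x\operatorname{conv}\{p^x_1,p^x_2,p^x_3\}.$$

The set that is feasible using only actions 1 and 2 is $\mathcal E_{12}=\sum_x[p^x_1,p^x_2]$.

Adding a common vector to one triple translates these sets, $\mathcal E^*(X)$, and $H$ together. We may therefore assume that $\varphi$ and $\psi$ have minimum value 0, attained exactly on $[0,d_0]$.

Every summand below contains the origin and lies in $\{m\ge0\}$. On each side of the origin, the cost curve of a sum of such sets is obtained by arranging the edges of their cost curves in order of increasing steepness. We will choose triples so that the segments produce $\psi$ and the triangles produce $\varphi$.

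*Step 2: Matching the curves.* Include the triple $(0,(d_0,0),(0,1))$, which supplies the common flat part. We describe the construction to the right of $d_0$. The construction to the left of $0$ is its mirror image.

Let $d_0+W$ be the right endpoint of the domain of $\psi$. Since $\varphi\le\psi$, the domain of $\varphi$ extends at least this far. For each edge vector $p$ of the part of $\varphi$ beyond $d_0+W$, include the triple $(0,0,p)$.

If $W>0$, let $S$ and $S'$ be the slopes of $\psi$ and $\varphi$ at a uniformly drawn point of $[d_0,d_0+W]$. Both are positive and take finitely many values. Their integrated quantile functions are $z\mapsto\psi(d_0+Wz)/W$ and $z\mapsto\varphi(d_0+Wz)/W$. Thus $\varphi\le\psi$ says that $S'$ is smaller than $S$ in the increasing concave order. By Strassen's theorem, this order implies that $S$ and $S'$ can be coupled so that $\mathbb E[S'\mid S]\le S$ (see Shaked and Shanthikumar, 2007, Section 4.A).

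Conditional on $S=s$, the law of $S'$ lies in the polytope of laws on its finite support that have mean at most $s$. Write it as a mixture of extreme points of this polytope. For each component, let $w$ be $W\,\mathbb P(S=s)$ times its mixture weight. There are two kinds of extreme point.

- *A point mass at $t\le s$.* Include the triple $(0,\ w(1,s),\ w(1,t))$. The triangle's cost curve has the single edge $w(1,t)$.
- *Masses $\mu$ and $1-\mu$ at $t$ and $t'$, where $t<s<t'$ and the mean is $s$.* Include the triple $(0,\ w(1,s),\ w\mu(1,t))$. The triangle's cost curve has the edges $w\mu(1,t)$ and $w(1-\mu)(1,t')$.

In both cases the segment $[p_1,p_2]$ has the edge $w(1,s)$. In total, the segments supply width $W\,\mathbb P(S=s)$ at each slope $s$, and the triangles supply width $W\,\mathbb P(S'=t)$ at each slope $t$. Hence $\mathcal E_{12}$ has cost curve $\psi$, and $\mathcal E(X)$ has cost curve $\varphi$.

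*Step 3: The agent's incentives.* Let $K>0$ exceed all finite values of $\varphi$ and $\psi$. Add the two triples

$$\big(0,\ (0,K),\ (0,2K)\big)\qquad\text{and}\qquad\big((0,K),\ 0,\ (0,2K)\big).$$

These change neither cost curve. Every constant action now costs the agent at least $K$, so $H$ contains the graphs of $\varphi$ and $\psi$. In particular, $\mathcal P(X)\subseteq H$.

In every triple, $m(p_3)>m(p_1)$. The agent therefore never takes action 3, whatever the garbling, and input design reduces to the problem with actions 1 and 2. By (1), $\mathcal E^*(X)=\mathcal E_{12}\cap H$, whose cost curve is $\psi$. □
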